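# Finding a local minimum of non-negative matrix factorization is NP-hard, with application to the stability of multiplicative updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Since non-negative matrix factorization (NMF) is hard to solve globally, its algorithms usually aim at a local minimum. We prove that this goal is already strongly NP-hard. The result holds at rank $K=2$ for the Euclidean distance, and at every fixed rank $K\ge2$ for every β-divergence with $0\le\beta<2$, including the Kullback-Leibler and Itakura-Saito divergences. In these cases, unless P = NP, no polynomial-time algorithm can approximate the product $WH$ of any local minimum to within one unit per entry, even when the data are polynomially bounded positive integers. The same holds for the Lyapunov stable fixed points of the multiplicative updates with any exponent step size in $]0,2[$, and deciding whether a given fixed point is stable is strongly coNP-hard. The proofs describe all the local minima of two explicit families of problems, which are degenerate by design.

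**Index Terms**

Non-negative matrix factorization, multiplicative update algorithms, local minima, Lyapunov stability, computational complexity, β-divergence.

## I. INTRODUCTION

Non-negative matrix factorization (NMF) approximates a non-negative $F\times T$ matrix $V$ by a product $WH$ of two non-negative matrices with inner dimension $K$. The error is most often measured by a β-divergence [7]. The values $\beta=2,1,0$ give the Euclidean (EUC) distance, the Kullback-Leibler (KL) divergence and the Itakura-Saito (IS) divergence. Since the multiplicative updates of Lee and Seung [9], the customary goal of an NMF algorithm has been a local minimum.

Badeau, Bertin and Vincent [6] studied this goal by means of Lyapunov's theory. They obtained stability criteria for *supervised* NMF, where $W$ is fixed. In *unsupervised* NMF, where both factors vary, the Jacobian matrix of the updates at a local minimum always has the eigenvalue 1. They attributed this eigenvalue to the invariances of the factorization, and left the stability question open. This raises two questions: can a stable factorization be recognized efficiently, and can one be found efficiently?

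Earlier work does not answer them:

- *Convergence.* Suitably modified or regularized updates approach stationary points [10], [17], and one variant avoids the stationary points that fail a second order test [12]. Such points need not be local minima.
- *Global minimization.* NMF is NP-hard when $K$ is part of the input [15], whereas exact NMF is polynomial for fixed $K$ [5]. The rank-one problem is NP-hard if $V$ may have negative entries [8]. Closest to our work, Vandaele [14] recently proved that EUC NMF is strongly NP-hard for $K=2$. These results leave open the possibility that some local minimum is always easy to find.
- *Local minimization of other functions.* Testing local minimality is hard for quadratic programs and quartic polynomials [11], and so is testing asymptotic stability for cubic vector fields [3]. Ahmadi and Zhang [4] proved that finding a local minimum of a quadratic function on a polytope is NP-hard. In these reductions the objective function can be chosen freely. In NMF only the data can be chosen.

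In this paper we answer both questions in the negative, unless P = NP. We treat EUC with $K=2$, and all $\beta\in[0,2[$ with any fixed $K\ge2$. Given a Boolean formula, we construct a positive integer matrix $V$ and a fixed point of the updates. If the formula has no solution, this fixed point is a global minimum, and all local minima have the same product. If the formula has a solution, the fixed point is unstable, and a solution can be read on the diagonal of $WH$ at *every* local minimum.

Since a global minimum is a local one, the hardness of computing an optimal rank-two EUC approximation follows, and so does its counterpart for KL and IS. We also obtain global minima at which the invariances do not account for the eigenvalue 1.

From [4] we borrow the observation that a homogeneous function has no local minimum of positive value, because it decreases towards the origin. The substitution of squares for non-negative variables goes back to [11]. Our main task is to make such a function appear in NMF, with an exactly degenerate origin, while excluding all other local minima.

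Section II introduces the updates and the combinatorial problem. Section III relates stability to local minimality. Section IV contains the two constructions and the main theorem, and section V concludes. The longer proofs are in the Appendix.

## II. THEORETICAL BACKGROUND

### A. Multiplicative updates and stability

Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\mathbf 1$ is the vector of ones. Throughout, $V>0$ and $\beta\in[0,2]$. We write $X=WH$, and we minimize over $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times T}$ the function

$$J(W,H)=D(X)=\sum_{f,t}\int_{V_{ft}}^{X_{ft}}\tau^{\beta-2}(\tau-V_{ft})\,d\tau. \tag{1}$$

This is the usual β-divergence. Local minima are not required to be strict, and $J$ is required to be finite there. The updates with exponent step size $\eta$ [6] alternate

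$$W\leftarrow W\otimes\left(\frac{(V\otimes X^{\beta-2})H^T}{X^{\beta-1}H^T}\right)^{\eta},\qquad H\leftarrow H\otimes\left(\frac{W^T(V\otimes X^{\beta-2})}{W^TX^{\beta-1}}\right)^{\eta}. \tag{2}$$

Here $\otimes$, fractions and powers are entrywise, and $X$ is recomputed after each update. The algorithm of [9] has $\eta=1$.

**Definition 1.** A pair $(W,H)$ is *regular* if the numerators and denominators in (2) are positive and, when $\beta<2$, also $X>0$. As in [6], we only consider regular fixed points. Such a point is *(Lyapunov) stable* if, for each of its neighborhoods, all trajectories from sufficiently close non-negative pairs remain in that neighborhood.

### B. A quadratic form for satisfiability

An instance of ONE-IN-THREE SAT, called a *formula* below, consists of $k$ Boolean variables and a set of clauses of three literals. A *solution* is an assignment that makes exactly one literal true in each clause. Deciding whether a solution exists is NP-complete [13].

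Let $n=2k+1$. We number the literals from $1$ to $2k$, so that $k+i$ is the negation of $i$. The letter $l$ always denotes a literal. A solution is identified with the vector $y^\star\in\{0,1\}^n$ that indicates the true literals and has $y^\star_n=1$.

**Notation 1.** The values of $\beta$ and $K$ are fixed. We write $O^*(r)$ for a quantity of norm at most $n^Cr$, and $\Omega^*(r)$ for a scalar that is at least $n^{-C}r$, where $C$ depends only on $\beta$ and $K$. Each construction has one small parameter, $\varepsilon$ or $\delta$, equal to $n^{-C_0}$. The finitely many exponents $C$ in the proofs do not depend on the integer $C_0$, which is chosen last and large enough.

For $y\in\mathbb R^n$, let $Ay$ list the numbers $y_i+y_{k+i}-y_n$ for all variables $i$, and $\sum_{l\in c}y_l-y_n$ for all clauses $c$. Define

$$q(y)=|Ay|^2+\sum_{i=1}^k y_iy_{k+i}-\frac{y_n^2}{100}. \tag{3}$$

Let $Q$ be the symmetric matrix of $q$, divided by the least positive integer that gives $\sum_{i,j}|Q_{ij}|\le1/16$. This integer is $O^*(1)$. Thus $Q_{nl}\le-\Omega^*(1)$ for each literal, and $y^{\star T}Qy^\star\le-\Omega^*(1)$ for each solution.

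**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $y\ne0$ satisfy $y_l\ge-n^{-C}|y|$ for all literals, and $y^TQy\le n^{-C}|y|^2$. Then $y_n\ge\Omega^*(|y|)$, and there is a solution $y^\star$ such that*

- *$y_l\ge0.8\,y_n$ for its true literals, and $|y_l|\le0.1\,y_n$ for its false literals;*
- *$y^{\star T}Qy\le-\Omega^*(|y|)$.*

Lemma 1 is proved in Appendix A. Its last assertion will prevent local minima from appearing close to the origin.

## III. STABILITY AND LOCAL MINIMALITY

### A. Stable fixed points

The following proposition adapts known arguments for analytic descent methods [1], [2], combined with the eigenvalue computation of [6, Lemma 13].

**Proposition 2.** *Let $\eta\in\,]0,2[$, and let $(W,H)$ be a regular fixed point of (2).*

- *If it is stable, then it satisfies the Karush-Kuhn-Tucker (KKT) conditions.*
- *If $(\beta-1)X+(2-\beta)V\ge0$, then it is stable if and only if it is a local minimum of $J$.*

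The additional hypothesis always holds for $\beta\in[1,2]$. For $\beta<1$, it holds when $X$ is close to $V$.

### B. From the factors to their product

The next two lemmas allow us to study $X$ instead of $(W,H)$, which removes the invariances of the factorization.

**Lemma 3.** *Suppose that $\operatorname{rank}V>K$. Then $J$ has a global minimum. At any local minimum, $X$ has no zero row or column, and $X>0$ if $\beta<2$. If in addition $W>0$ and $H>0$, then $X$ has rank $K$ and is a local minimum of $D$ among the matrices of rank $K$.*

**Lemma 4.** *Suppose that $K=2$ and $\operatorname{rank}V>2$. At any local minimum of $J$, the product $X$ has rank 2 and is a local minimum of $D$ among the non-negative matrices of rank 2.*

Proposition 2 and these lemmas are proved in Appendix A.

## IV. APPLICATION TO UNSUPERVISED NMF

In both constructions $V$ is square, and one diagonal position is attached to each literal.

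**Definition 2.** A matrix *displays* a solution with margin $\gamma>0$ if the entry attached to each true literal exceeds the entry attached to its negation by at least $\gamma$.

### A. The case $0\le\beta<2$

Let $I=\{*,0,1,\dots,n\}\cup I'$, where $I'$ consists of $K-2$ further indices. Rows and columns are indexed by $I\times\{+,-\}$, and literal $l$ is attached to the diagonal position $(l,+)$. Let $e_i$ and $o_i$ be the unit vectors supported on $(i,+),(i,-)$, with values $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ respectively. Define

$$R=4\sum_{j\in I'}o_jo_j^T+\sum_{i=0}^no_io_i^T+\sum_{i,j=1}^nQ_{ij}(e_i-e_*)(e_j-e_*)^T,\qquad V=\mathbf 1\mathbf 1^T+\varepsilon R. \tag{4}$$

The three sums act on mutually orthogonal subspaces, the last one has spectral norm at most $1/4$, and $R\mathbf 1=0$. The reference product and the reference direction are

$$X^\circ=\mathbf 1\mathbf 1^T+\varepsilon\Big(4\sum_{j\in I'}o_jo_j^T+o_0o_0^T\Big),\qquad e^\circ=o_0. \tag{5}$$

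To factorize $X^\circ$, let $j$ range over $I'\cup\{0\}$, and put $d_j=\sqrt2\,o_j$, $\theta_0=1$, and $\theta_j=4$ for $j\in I'$. Let $\alpha=(\mathbf 1-\varepsilon\sum_j\theta_jd_j)/K$. The columns of $W^\circ$ are the vectors $\mathbf 1+d_j/2$, followed by $\mathbf 1-\sum_jd_j/2$. The rows of $H^\circ$ are the vectors $\alpha+\varepsilon\theta_jd_j$, followed by $\alpha$. Both factors are positive and rational.

The idea is that the last component of a good approximation may be any unit vector $\sum_{i=0}^na_io_i$, up to a small error. The cubic term of the divergence breaks this tie, and it evaluates $Q$ at $(a_1^2,\dots,a_n^2)$.

**Proposition 5.** *Let $\beta\in[0,2[$ and $K\ge2$, and let $V$ be given by (4). Every KKT point with $X>0$ satisfies $X=\mathbf 1\mathbf 1^T+O^*(\varepsilon)$. At $(W^\circ,H^\circ)$, the gradient of $J$ vanishes, and its Hessian matrix is positive semi-definite with a kernel of dimension $K^2+n$. At every local minimum, $X$ has rank $K$, and one of the following holds:*

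- *$X=X^\circ$, and the formula has no solution;*
- *$X$ displays a solution with margin $\Omega^*(\varepsilon)$, and the projection of $e^\circ$ on the range of $X$ has norm at most $1/5$.*

Proposition 5 is proved in Appendix B.

### B. The Euclidean case

For $\beta=2$ there is no cubic term, and we use the non-negativity constraints instead. Rows and columns are now indexed by $\{*\}\cup L$, where $L=\{0,1,\dots,n\}$. Literal $l$ is attached to the position $(l,l)$. Define two orthogonal vectors by

$$u_*=\delta^{-2},\quad u_i=\delta\ \ (i\in L);\qquad v_0=1,\quad v_l=-\delta^2,\quad v_n=\delta,\quad v_*=-\delta^3\sum_{i\in L}v_i.$$

Let $\lambda=|v|^2=1+O^*(\delta^2)$. Let $\Pi$ and $P$ be the orthogonal projectors on $u^\perp$ and on $\{u,v\}^\perp$. Let $S$ extract the coordinates $1,\dots,n$, and put $B=SP=S+O^*(\delta)$. Define

$$V=uu^T+\lambda\Pi-\delta^2B^TQB,\qquad X^\circ=uu^T+vv^T,\qquad e^\circ=v/|v|. \tag{6}$$

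The matrix $V$ has positive entries, and its eigenvalues are at least $1/2$. The matrix $X^\circ$ is non-negative, and its only zeros are at the positions $(0,l)$ and $(l,0)$. It has the non-negative factorization

$$W^\circ=[\,u-\delta v,\ \ v+\delta u\,],\qquad H^\circ=W^{\circ T}/(1+\delta^2).$$

Since $V-X^\circ$ annihilates $u$ and $v$, the gradient of $J$ vanishes at $(W^\circ,H^\circ)$.

**Proposition 6.** *Let $\beta=2$ and $K=2$, and let $V$ be given by (6). At every local minimum, $X$ has rank 2, and one of the following holds:*

- *$X=X^\circ$, and the formula has no solution;*
- *$X$ displays a solution with margin $\Omega^*(1)$, and the projection of $e^\circ$ on the range of $X$ has norm at most $1/5$.*

Proposition 6 is proved in Appendix C.

### C. Main result

**Theorem 7.** *Fix either $\beta\in[0,2[$ and $K\ge2$, or $\beta=2$ and $K=2$. From a formula, one can compute in polynomial time a square matrix $V$ of size $O(n)$, whose entries are positive integers bounded by a polynomial in $n$, and a rational regular fixed point $(W^\circ,H^\circ)$, with the following properties.*

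1. *For every $\eta\in\,]0,2[$, the stable regular fixed points of (2) are exactly the local minima of $J$.*
2. *If the formula has no solution, then $(W^\circ,H^\circ)$ is a global minimum, and every local minimum has the product $W^\circ H^\circ$.*
3. *If the formula has a solution, then $(W^\circ,H^\circ)$ is not a local minimum. At every local minimum, $WH$ displays a solution with margin 3, and the range of $W$ makes an angle of at least $\arccos(1/5)$ with the vector $e^\circ$, which lies in the range of $W^\circ$.*

*Proof:* Take (4) or (6). Properties 2 and 3, apart from the value of the margin, follow from Propositions 5 and 6 and the existence of a global minimum.

At a local minimum both factors have rank $K$, and $X>0$ if $\beta<2$. The numerators in (2) are therefore positive, and the KKT conditions make the denominators at least as large. Hence every local minimum is a regular fixed point, and the same argument applies to $(W^\circ,H^\circ)$. All local minima and all stable regular fixed points are KKT points. They satisfy $(\beta-1)X+(2-\beta)V\ge0$, trivially if $\beta=2$ and by Proposition 5 otherwise. Proposition 2 now gives property 1.

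Finally, the entries of $V$ have a common denominator bounded by a polynomial in $n$. Replacing $(V,W,H)$ by $(cV,cW,H)$ with $c>0$ preserves the local minima and the updates. A polynomially bounded integer $c$ makes $V$ integral and the margin at least 3. ∎

**Corollary 8.** *Fix $\beta$ and $K$ as in Theorem 7, and $\eta\in\,]0,2[$. Let the input be a positive integer matrix $V$ written in unary. Unless P = NP, neither of the following can be computed in polynomial time:*

- *a matrix within distance 1, in each entry, of the product $WH$ of some local minimum;*
- *a $K$-dimensional subspace whose largest principal angle with the range of $W$ is at most $\pi/6$, for some local minimum.*

*The same holds with "stable regular fixed point" in place of "local minimum". Moreover, it is strongly coNP-hard to decide whether a given regular fixed point is stable, and whether it is a local minimum. For $\beta<2$, this remains true for fixed points with positive entries.*

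*Proof:* Apply Theorem 7. If the formula has a solution, a matrix of the first kind displays one with margin 1, and this can be checked. A subspace of the second kind makes an angle with $e^\circ$ of at most $30^\circ$ if there is no solution, and of more than $48^\circ$ otherwise. Finally, $(W^\circ,H^\circ)$ is stable, or equivalently a local minimum, exactly when there is no solution. ∎

Random restarts do not remove the obstacle. Since solutions can be checked, a randomized polynomial-time algorithm that performs the first task with inverse polynomial probability would imply NP = RP.

One further consequence needs no complexity assumption. Take $\beta<2$ and a formula without a solution. Then $(W^\circ,H^\circ)$ is a positive global minimum. The nearby minima are the pairs $(W^\circ M,M^{-1}H^\circ)$, which form a manifold of dimension $K^2$. However, Proposition 5 and [6, Proposition 16] show that the eigenvalue 1 of the Jacobian matrix has multiplicity $K^2+n$. Thus the invariances do not always account for this eigenvalue, as was supposed in [6, section IV-B].

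## V. CONCLUSIONS

We have shown that finding a local minimum of unsupervised NMF, or a stable fixed point of its multiplicative updates, is strongly NP-hard. This holds for EUC at rank 2, and for $\beta\in[0,2[$ at every fixed rank $K\ge2$. In the same cases, no necessary and sufficient stability criterion can be checked in polynomial time, unless P = NP. The two constructions locate the difficulty in different places: in the boundary of the orthant for EUC, and in the cubic term of the divergence for $\beta<2$.

These are worst-case results. Both constructions rely on an exactly degenerate stationary point, so they make no claim about typical or randomly perturbed data. Nor do they prevent the efficient computation of approximately stationary points. The EUC case with a fixed rank $K\ge3$ is not covered. It would also be interesting to know whether a small random perturbation of $V$ allows a local minimum to be found in polynomial time.

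## APPENDIX

### A. Preliminary results

*Proof of Lemma 1:* Suppose first that all $y_l\ge0$ and that $q(y)\le|y|^2/(2000n)$. Since $0\le y_l\le y_n+|Ay|$, we have $|y|^2\le2n(y_n^2+|Ay|^2)$. Hence

$$0.999\,|Ay|^2+\sum_iy_iy_{k+i}\le0.011\,y_n^2.$$

This gives $|Ay|\le0.105\,|y_n|$, then $y_n>0$ and $|y|\le2\sqrt n\,y_n$.

Normalize $y_n=1$. Each pair $(y_i,y_{k+i})$ has sum at least $0.895$ and product at most $0.011$. Its smaller member is thus at most $0.025$, and its larger member is at least $0.87$. The sum $\sigma$ of all the smaller members is then at most $0.011/0.87<0.013$.

Declare the larger members true. Every clause has its sum in $[0.895,1.105]$, so it contains exactly one true literal. The resulting solution satisfies $Ay^\star=0$. Hence the bilinear form of $q$ at $(y^\star,y)$ equals $\sigma/2-0.01<-0.003$.

In the general case, replace each $y_l$ by its positive part. This moves $y$ by at most $n^{1-C}|y|$. For large $C$, the preceding argument applies to the new vector, and its conclusions transfer to $y$ with the stated constants. ∎

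*Proof of Proposition 2:* Let $x$ collect the entries of $W$ and $H$, and let $x^\star$ be the fixed point. Write $m_i$ and $p_i$ for the numerator and denominator in (2), so that $\nabla J=p-m$. If $x_i^\star=0$ and $\nabla_iJ(x^\star)<0$, then near $x^\star$ each iteration multiplies $x_i$ by at least a constant greater than 1. This proves the first assertion.

For the second one, consider the update of one block, with gradient $g$. Its increment is $-\eta\Delta^2g$, where $\Delta=\operatorname{diag}(\theta_ix_i/p_i)^{1/2}$. Here $\theta_i$ is a positive continuous function of $x$, equal to 1 when $m_i=p_i$.

At $x^\star$, the hypothesis makes the Hessian matrix $M$ of the block entrywise non-negative. Moreover, $Mx=(\beta-1)p+(2-\beta)m$ within the block. On the support of $x^\star$, the matrix $\Delta M\Delta$ therefore has the positive eigenvector $(\sqrt{x_ip_i})_i$ with eigenvalue 1, and it vanishes elsewhere. Thus $\|\Delta M\Delta\|_2\le1$. By Taylor's formula, an update near $x^\star$ decreases $J$ by at least $(\eta-\eta^2/2-o(1))|\Delta g|^2$.

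Now put $\xi=\sqrt x$ and $\tilde J(\xi)=J(\xi\otimes\xi)$, which is analytic near $\xi^\star$. Both $|\Delta g|$ and the displacement of $\xi$ are comparable to the norm of the block gradient of $\tilde J$. Let $\rho$ be the sum of these two gradient norms over a full iteration $\xi\mapsto\xi^+$. Since $\nabla\tilde J$ is locally Lipschitz, there are constants $c,c'>0$ such that

$$\tilde J(\xi)-\tilde J(\xi^+)\ge c\rho^2,\qquad|\nabla\tilde J(\xi)|+|\xi^+-\xi|\le c'\rho. \tag{7}$$

Let $E=\tilde J-\tilde J(\xi^\star)$. The Łojasiewicz inequality (see [2]) states that $|\nabla\tilde J|\ge c''|E|^\alpha$ near $\xi^\star$, for some $c''>0$ and $\alpha\in\,]0,1[$.

If $x^\star$ is not a local minimum, there are arbitrarily close starting points with $E<0$. By (7), $J$ then decreases by at least a fixed amount per iteration while the trajectory stays in this neighborhood. So the trajectory leaves it.

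If $x^\star$ is a local minimum, then (7) and the concavity of $E\mapsto E^{1-\alpha}$ bound $|\xi^+-\xi|$ by a constant times $E(\xi)^{1-\alpha}-E(\xi^+)^{1-\alpha}$. The length of the trajectory before any exit is thus at most a constant times the initial value of $E^{1-\alpha}$. This proves stability. ∎

*Proof of Lemma 3:* The set of products $WH$ is closed, as one sees by normalizing the columns of $W$. The function $D$ is lower semi-continuous and coercive, so a global minimum exists.

Each term of (1) is strictly decreasing for $X_{ft}\in[0,V_{ft}]$. Hence $X\neq0$ at a local minimum, since otherwise a small increase of both factors would decrease $J$. If row $f$ of $X$ were zero, adding a small $\tau>0$ to row $f$ of $W$ would decrease $J$. Columns are treated likewise. If $X_{ft}=0$ and $1<\beta<2$, the same perturbation gains an amount of order $\tau^{\beta-1}$ and loses $O(\tau)$. If $\beta\le1$, a zero entry makes $J$ infinite.

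Let now $W,H>0$, and let $G=X^{\beta-2}\otimes(X-V)$ be the gradient of $D$. Suppose that $W\alpha=0$ with $\alpha\ne0$. For every small vector $h$, the pair $(W,H+\alpha h^T)$ has the same product, so it is also a positive local minimum. Thus $G(H+\alpha h^T)^T=0$ for all small $h$. This forces $G=0$ and $X=V$, which is impossible. So $W$, and likewise $H$, has rank $K$. The map $(W,H)\mapsto WH$ is then a submersion onto the manifold of rank-$K$ matrices, which gives the last claim. ∎

*Proof of Lemma 4:* Suppose that $X$ has rank 1. Then $X>0$ by Lemma 3, and after a possible transposition $W=p\alpha^T$ with $p>0$ and $\alpha\ge0$. Slightly increase all entries of $\alpha$ and $H$, then rescale the columns of $H$ to restore the product. This gives a positive local minimum whose product has rank 1, contradicting Lemma 3. So $X$ has rank 2.

Let $X'\ge0$ have rank 2 and tend to $X$. Write $X'=W'H'$ with real factors tending to $W$ and $H$. The rows of $W'$ and the columns of $H'$ are non-zero plane vectors. Let $[a_-,a_+]$ and $[b_-,b_+]$ be the smallest intervals containing their polar angles. Both lie in $[-o(1),\pi/2+o(1)]$.

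Since $X'\ge0$, the intervals $[b_+-\pi/2,a_-]$ and $[a_+,b_-+\pi/2]$ are non-empty. They contain angles $\varphi_1=o(1)$ and $\varphi_2=\pi/2+o(1)$ respectively. Let the rows of $M$ be the unit vectors with these angles. Then $M$ tends to the identity, $W'M^{-1}\ge0$ and $MH'\ge0$. Hence $D(X')\ge D(X)$ when $X'$ is close enough to $X$. ∎

### B. The case $0\le\beta<2$

*Proof of Proposition 5:* Let $N$ be the size of $V$, and $G=X^{\beta-2}\otimes(X-V)$. Put $R_1=4\sum_{j\in I'}o_jo_j^T$ and $\mathcal O=\operatorname{span}(o_0,\dots,o_n)$. The eigenvalues of $V$ are $N$ (once), $4\varepsilon$ ($K-2$ times), $\varepsilon$ ($n+1$ times), and others of modulus at most $\varepsilon/4$. In particular, $\operatorname{rank}V>K$.

*1) KKT points are close to $\mathbf 1\mathbf 1^T$.* Consider a KKT point with $X>0$, and let $c=X^T\mathbf 1$. The KKT conditions give $Gc\ge0$, and $\sum_fX_{ft}G_{ft}=0$ for each $t$. Hence

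$$\sum_tc_t\sum_f\gamma_{ft}\le0,\qquad\gamma_{ft}=X_{ft}^{\beta-2}(X_{ft}-1)(X_{ft}-V_{ft}). \tag{8}$$

Since $|V_{ft}-1|\le4\varepsilon$, we always have $\gamma_{ft}\ge-O(\varepsilon^2)$. If $|X_{ft}-1|\ge8\varepsilon$, then $\gamma_{ft}\ge\frac18\min(1,(X_{ft}-1)^2)$, because $0\le\beta\le2$.

In a column where $c_t$ is largest, (8) gives $\gamma_{ft}=O^*(\varepsilon^2)$, hence $X_{ft}=1+O^*(\varepsilon)$. So all $c_t\le2N$. Also all $c_t\ge1/2$, since $\sum_fX_{ft}G_{ft}=0$ forces some $X_{ft}\ge V_{ft}$ in each column. Applying (8) again yields $X=\mathbf 1\mathbf 1^T+O^*(\varepsilon)$.

*2) The constraints play no role.* Let $(W,H)$ be a local minimum. By Lemma 3, step 1 applies. We claim that some $K\times K$ matrix $E$ makes $WE$ positive at the zeros of $W$, and $EH$ negative at the zeros of $H$.

Otherwise, Gordan's alternative gives $\Lambda_1,\Lambda_2\ge0$, not both zero and supported on these two sets of zeros, such that
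$$M:=W^T\Lambda_1=\Lambda_2H^T.$$
Then $\operatorname{tr}M=0$. Since $W$ has no zero row and $H$ has no zero column, both $\Lambda_i$ are non-zero. So $M^2=\Lambda_2X^T\Lambda_1\ne0$. As $M^2=W^T\Gamma H^T$ with $\Gamma=\Lambda_1\Lambda_2\ge0$, we may normalize $\mathbf 1^T\Gamma\mathbf 1=1$.

The non-zero eigenvalues of $M^2$ are those of $X^T\Gamma=\mathbf 1\mathbf 1^T\Gamma+O^*(\varepsilon)$. The matrix $\mathbf 1\mathbf 1^T\Gamma$ is idempotent, of rank one and of norm $O^*(1)$. Hence one eigenvalue of $M$ has modulus $1+O^*(\varepsilon)$, and the others are $O^*(\sqrt\varepsilon)$. This contradicts $\operatorname{tr}M=0$.

Thus $(W(\mathrm{Id}+\tau E),(\mathrm{Id}+\tau E)^{-1}H)$ is a positive local minimum for small $\tau>0$. By Lemma 3, $X$ is a local minimum of $D$ on the manifold of rank-$K$ matrices.

*3) Localization near a sphere.* At such a point, $G$ annihilates the row and column spaces of $X$. The singular value decompositions of $X$ and $-G$ therefore combine into one of $X-G=V+O^*(\varepsilon^2)$.

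Let $(\mu,w,h)$ be a singular triple of $X$, and $(\mu',w',h')$ one of $-G$. Replace $\mu wh^T$ in $X$ by $(\sqrt\mu\,w+\tau w')(\sqrt\mu\,h+\tau h')^T$. The Hessian of $D$ is the identity up to $O^*(\varepsilon)$, so the second derivative at $\tau=0$ is $2\mu(1+O^*(\varepsilon))-2\mu'$. It must be non-negative. Hence $X$ consists of the $K-1$ leading triples of $X-G$ and of one triple with value $\varepsilon+O^*(\varepsilon^2)$.

For each of these triples, $(V+\mu\,\mathrm{Id})(w-h)$ and $(V-\mu\,\mathrm{Id})(w+h)$ are $O^*(\varepsilon^2)$. So $w$ and $h$ are within $O^*(\varepsilon^2/\mu)$ of each other and of the corresponding eigenspace of $V$. Consequently, for some unit vector $a\in\mathcal O$,

$$X=\mathbf 1\mathbf 1^T+\varepsilon Z,\qquad Z=R_1+aa^T+O^*(\varepsilon). \tag{9}$$

*4) Reduction to the sphere.* Let $\mathcal U$ be the span of $\mathbf 1$ and of the $o_j$, $j\in I'$. In an orthonormal basis adapted to $\mathcal U\oplus\mathcal U^\perp$, we parametrize the rank-$K$ matrices near those in (9) by

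$$Z=R_1+\begin{pmatrix}\zeta&s^T\\ r&(a+b)(a+b')^T+r(\mathrm{Id}+\Delta\zeta)^{-1}\Delta s^T\end{pmatrix},\qquad\Delta=\operatorname{diag}(\varepsilon/N,\tfrac14,\dots,\tfrac14).$$

Here $a\in\mathcal O$ is a unit vector, $b\in\mathcal U^\perp\cap\mathcal O^\perp$ and $b'\in\mathcal U^\perp$. The formula says that the Schur complement of $X$ is the rank-one matrix $\varepsilon(a+b)(a+b')^T$. Thus $a$ and $\omega=(\zeta,r,s,b,b')$ are local coordinates, and (9) gives $\omega=O^*(\varepsilon)$. In these coordinates, $D/\varepsilon^2$ equals

$$\Phi(a,\omega,\varepsilon)=\sum_{f,t}\int_{R_{ft}}^{Z_{ft}}(1+\varepsilon\tau)^{\beta-2}(\tau-R_{ft})\,d\tau.$$

This function is smooth across $\varepsilon=0$. For $|\omega|$ and $|\varepsilon|$ below some radius $\Omega^*(1)$, its derivatives up to order 8 are $O^*(1)$.

At $\varepsilon=0$ it equals $\frac12|Z-R|^2$. Its expansion in $\omega$ then has a constant term independent of $a$, no linear term, and the quadratic term

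$$\tfrac12|\omega|^2-b^TRb'+\langle aa^T-(R-R_1),\,r\Delta s^T\rangle\ \ge\ \tfrac38|\omega|^2.$$

So the Hessian in $\omega$ has eigenvalues at least $1/2$ within some radius $\Omega^*(1)$. In that ball, $\Phi$ has a unique critical point $\omega(a,\varepsilon)=O^*(\varepsilon)$ with respect to $\omega$. By implicit differentiation, the reduced function $\Phi(a,\omega(a,\varepsilon),\varepsilon)$ has $O^*(1)$ derivatives up to order 6.

Write $a=\sum_{i=0}^na_io_i$, $y=(a_1,\dots,a_n)$ and $m=y\otimes y$. At $\varepsilon=0$ the reduced function is constant. Up to another constant, its derivative in $\varepsilon$ there is

$$(\beta-2)\sum_{f,t}\left(\frac{Z_{ft}^3}3-\frac{R_{ft}Z_{ft}^2}2\right)=\frac{2-\beta}4\,m^TQm,\qquad Z=R_1+aa^T.$$

Indeed, the cubes and the contributions of the first two sums in (4) cancel between rows $(i,+)$ and $(i,-)$, and $a\otimes a=\sum_ia_i^2e_i/\sqrt2$. By Taylor's formula in $\varepsilon$, the reduced function is therefore an increasing affine function of

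$$\psi(a)=m^TQm+\varepsilon g(a), \tag{10}$$

where $g$ has $O^*(1)$ derivatives up to order 4. Exchanging $(i,+)$ and $(i,-)$ in both rows and columns preserves $V$, so $g$ is even in each $a_i$. Every local minimum of $J$ gives a local minimum of $\psi$ on the sphere.

*5) Exact degeneracy at $X^\circ$.* Fix $i\in\{1,\dots,n\}$, and consider the curve $Z=R_1+(o_0+\tau o_i)(o_0+\tau o_i)^T$. Divide the matrices into $2\times2$ blocks indexed by $I\times I$.

- On the diagonal blocks with index in $I'\cup\{0\}$, we have $Z-R=0$.
- On the blocks $(0,i)$ and $(i,0)$, both $Z-R$ and $X-\mathbf 1\mathbf 1^T$ are $O(\tau)$.
- On all other blocks, $X-\mathbf 1\mathbf 1^T=O(\tau^2)$.

Hence $G=\varepsilon(Z-R)+O(\tau^2)$. The symmetric matrix $Z-R$ annihilates $\mathcal U$, and it multiplies $o_0+\tau o_i$ by $\tau^2$. So the gradient of $D$ on the manifold is $O(\tau^2)$ along the curve.

It follows that $X^\circ$, which has coordinates $a=o_0$ and $\omega=0$, is critical. The $n$ tangent vectors of these curves lie in the kernel of the Hessian. As the Hessian in $\omega$ is positive definite, the whole Hessian is positive semi-definite with a kernel of dimension $n$, and the Hessian of $\psi$ at $o_0$ is zero. Returning to $(W,H)$ adds the $K^2$ directions of the fiber to the kernel.

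On the cap $a_0\ge1/10$, we use $y$ as coordinates. Since $g$ is even and its Hessian vanishes at $y=0$,

$$\nabla g(y)=O^*(|y|^3),\qquad g(y)-g(0)=O^*(|y|^4). \tag{11}$$

*6) The local minima of $\psi$.* Let $a$ be one of them. By symmetry we assume that $a_0\ge0$.

Suppose that $y=0$, so that $X=X^\circ$. If there were a solution $y^\star$, then (11) would give $\psi(\tau y^\star)-\psi(0)=\tau^4(y^{\star T}Qy^\star+O^*(\varepsilon))<0$ for small $\tau\neq0$. Hence there is no solution.

Suppose that $y\ne0$ and $a_0\ge1/10$. By (10) and (11),

$$y_i(Qm)_i=O^*(\varepsilon|y|^3)\qquad(1\le i\le n). \tag{12}$$

Thus $m^TQm=O^*(\varepsilon|m|^2)$, and Lemma 1 applied to $m$ gives a solution $y^\star$. On its support we have $|y_i|\ge\Omega^*(|y|)$, so (12) yields $y^{\star T}Qm=O^*(\varepsilon|m|)$. This contradicts the last assertion of Lemma 1.

There remains the case $a_0<1/10$. Along the great circle through $a$ and $o_0$, with $a_0=\sin\theta$, the first term of (10) is $\cos^4\theta$ times the constant $m^TQm/|y|^4$. The second derivative of $\cos^4\theta$ is below $-3$ at the point considered. Local minimality therefore gives $m^TQm\le O^*(\varepsilon)$. Since $|m|\ge\Omega^*(1)$, Lemma 1 applies to $m$.

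By (9), the diagonal entry attached to $l$ is $1+\varepsilon m_l/2+O^*(\varepsilon^2)$. So $X$ displays a solution with margin $\Omega^*(\varepsilon)$. The range of $X$ is within angle $O^*(\varepsilon)$ of $\mathcal U\oplus\mathbb Ra$. The projection of $o_0$ on it thus has norm at most $1/10+O^*(\varepsilon)\le1/5$. ∎

### C. The Euclidean case

*Proof of Proposition 6:* Let $N=n+2$ and $R=V-uu^T=O^*(1)$. Let $(W,H)$ be a local minimum. By Lemma 4, $X$ is a local minimum of $D(X)=\frac12|V-X|^2$ among the non-negative matrices of rank 2.

*1) The leading component.* Since $J$ is convex in each factor, the rows of $X$ are the projections of those of $V$ on the cone generated by the rows of $H$. This projection is non-expansive and positively homogeneous. If $u'$ is the projection of $u$, then $|X-uu'^T|\le|R|$. Likewise $|X-u''u^T|\le|R|$ for some vector $u''$.

Let $\varphi$ be the angle between $u$ and $u'$. Multiplying $uu'^T-u''u^T$ by $\Pi$ on the right gives $|u||u'|\sin\varphi\le2|R|$. Moreover $|u'|=|u|\cos\varphi\ge\delta$, because $u$ has inner product at least $\delta$ with every non-negative unit vector. Thus $\sin\varphi=O^*(\delta)$ and $|u'|\ge|u|/2$. Then $|u||u-u'|=|u|^2\sin\varphi=O^*(1)$, so that $X=uu^T+O^*(1)$. In particular, all zeros of $X$ lie in $L\times L$.

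Write the singular value decomposition as

$$X=ab^T+\mu wh^T,\qquad|a|=|b|,\quad|w|=|h|=1,\quad a\perp w,\quad b\perp h.$$

Then $0<\mu=O^*(1)$, and we can choose $a,b=u+O^*(\delta^2)$. Consequently, $a_i,b_i=\delta(1+O^*(\delta))$ for $i\in L$, and $w_*,h_*=O^*(\delta^3)$. Also

$$V-ab^T=\mathrm{Id}+O^*(\delta^2)\ \text{ on }L\times L,\qquad V-ab^T=O^*(1)\ \text{ elsewhere}. \tag{13}$$

*2) First order conditions.* The matrix $ab^T$ is positive and tangent to the manifold of rank-2 matrices, so the Mangasarian-Fromovitz qualification holds. Hence there is $\Lambda\ge0$, supported on the zeros of $X$, such that $V+\Lambda-X$ is normal to this manifold. Both terms of $X$ are then singular components of $V+\Lambda$. In particular,

$$(V+\Lambda)h=\mu w,\qquad(V+\Lambda)^Tw=\mu h. \tag{14}$$

Together with (13), this gives for $t\in L$

$$w_t=\mu h_t-(\Lambda^Tw)_t+O^*(\delta^2),\qquad h_t=\mu w_t-(\Lambda h)_t+O^*(\delta^2). \tag{15}$$

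At a zero $(g,t)$ of $X$, we have $\mu w_gh_t=-a_gb_t<0$. So $-(\Lambda^Tw)_t$ is zero or has the sign of $h_t$, and $-(\Lambda h)_t$ is zero or has the sign of $w_t$.

*3) The second component is almost non-negative.* Let $w_\pm$ and $h_\pm$ be the positive and negative parts of $w$ and $h$. Multiply $w_+,h_+$ by $e^{\tau/2}$ and $w_-,h_-$ by $e^{-\tau/2}$. This leaves the negative entries of $wh^T$ unchanged, so $X$ remains feasible. With $Y=w_+h_+^T+w_-h_-^T$, the second derivative of $D$ at $\tau=0$ is $2\mu^2|Y|^2-\mu\langle V-ab^T,Y\rangle$. It is non-negative and $|Y|\le1$, so (13) yields

$$\sum_{t\in L}\max(w_th_t,0)\le2\mu+O^*(\delta^2). \tag{16}$$

Let $f$ maximize $|w_f|$. Then $f\in L$, and after a common sign change of $w$ and $h$, we have $w_f\ge N^{-1/2}$. If column $f$ of $X$ has no zero, then (15) gives $\mu\ge\Omega^*(1)$.

Otherwise $X_{gf}=0$ for some $g$, and (15) forces $h_f>0>w_g$. For each $t\in L$ with $h_t\neq0$, one of $w_f,w_g$ has the sign opposite to $h_t$, and it has modulus at least $|w_g|$. Since $X\ge0$,

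$$\mu|w_g||h_t|\le\delta^2(1+O^*(\delta))\le2a_gb_f=2\mu|w_g|h_f.$$

So $h_f\ge\frac12N^{-1/2}$, and (16) again gives $\mu\ge\Omega^*(1)$.

The non-negativity of row $f$ now gives $h\ge-O^*(\delta^2)$. Then $\max h\ge N^{-1/2}$, and the corresponding column gives $w\ge-O^*(\delta^2)$.

*4) Size of the multipliers.* Put

$$z=w+h,\qquad y=Bz,\qquad\kappa=\mu-\lambda,\qquad\nu=\Lambda h+\Lambda^Tw,\qquad\ell=\sum_{g,t}\Lambda_{gt}.$$

By step 3, $z\ge-O^*(\delta^2)$ and $1\le|z|\le2$.

Consider a zero $(g,t)$ with $w_g>0>h_t$. We call $g$ its *large* index and $t$ its *small* index. The non-negativity of column $t$ shows that $g$ maximizes $w_g/a_g$, so $w_g\ge\frac12\max w$. By step 3 and (15), both $h_t$ and $z_t$ are $O^*(\delta^2)$. For a zero with $w_g<0<h_t$, the roles of $(g,w)$ and $(t,h)$ are exchanged. It follows that

$$\nu=\nu^++O^*(\delta^2\ell),\qquad\ell=O^*(|\nu|),\qquad z^T\nu=O^*(\delta^2\ell), \tag{17}$$

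where $\nu^+\ge0$ is supported on the small indices, and $|\nu^+|\le\ell$.

Adding the equations (14) gives $\nu=\mu z-Vz$, that is,

$$\Pi\nu=\kappa\Pi z+\delta^2B^TQy,\qquad u^T\nu=(\mu-|u|^2)\,u^Tz. \tag{18}$$

Since $\nu_*=0$, the components of $\nu$ and $z$ along $u/|u|$ are $O^*(\delta^3\ell)$. Thus $\nu=\kappa z+\delta^2B^TQy+O^*(\delta^3\ell)$. Taking the inner product with $z$ gives $\kappa|z|^2=-\delta^2y^TQy+O^*(\delta^2\ell)$. Hence $\nu=O^*(\delta^2|y|+\delta^2\ell)$, and (17) implies

$$\ell=O^*(\delta^2|y|),\qquad\kappa=O^*(\delta^2|y|),\qquad\kappa|z|^2=-\delta^2y^TQy+O^*(\delta^4|y|). \tag{19}$$

Next, apply $v^T$ and $B$ to the first equation of (18). Since $v\ge-O^*(\delta^2)$ and $B=S+O^*(\delta)$, we obtain

$$\kappa\,v^Tz=v^T\nu\ge-O^*(\delta^4|y|), \tag{20}$$

$$S\nu^+=\kappa y+\delta^2Qy+O^*(\delta^3|y|). \tag{21}$$

Subtracting the equations (14) gives $w-h=O(\ell)$, because the eigenvalues of $V$ are at least $1/2$. The leading singular value $|u|^2$ of $V$ is separated from the others by at least $|u|^2/2$. Standard perturbation bounds [16] show that adding $\Lambda$ moves this value by $O(\ell)$, and its unit singular vectors by $O(\ell/|u|^2)$. So $ab^T=uu^T+O(\ell)$, and

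$$X=uu^T+\tfrac\lambda4zz^T+O^*(\delta^2|y|),\qquad|z|=2+O^*(\delta^2|y|). \tag{22}$$

The vector $Pz$ is orthogonal to $u$ and $v$, and $SPz=y$. Hence $Pz=S^Ty+O^*(\delta|y|)$, and

$$z=\zeta e^\circ+S^Ty+O^*(\delta|y|),\qquad\zeta=z^Te^\circ\ge-O^*(\delta^2),\qquad\zeta^2=4+O^*(|y|^2+\delta^2|y|). \tag{23}$$

In particular, $y=0$ implies $X=X^\circ$.

*5) If $y\neq0$, then Lemma 1 applies.* We prove that

$$y_l\ge-O^*(\sqrt\delta\,|y|)\ \text{ for all literals},\qquad y^TQy\le O^*(\sqrt\delta\,|y|^2). \tag{24}$$

Suppose first that $0<|y|\le\delta^{3/2}$. Then $z=2e^\circ+S^Ty+O^*(\delta|y|)$ by (23). Since $X^\circ_{0l}=X^\circ_{l0}=0$, (22) shows that both $X_{0l}$ and $X_{l0}$ equal $y_l/2+O^*(\delta|y|)$. This proves the first part of (24).

Moreover, $w,h=e^\circ+O^*(\delta^{3/2})$, so $w_n,h_n>0$. Every zero of $X$ thus has large index 0, and its small index is a literal $l$ with $y_l=O^*(\delta|y|)$. Hence $y^TS\nu^+=O^*(\delta^3|y|^2)$. As $\kappa=O^*(\delta^3)$, the inner product of (21) with $y$ gives $y^TQy=O^*(\delta|y|^2)$.

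Suppose now that $|y|>\delta^{3/2}$. The first part of (24) follows from $y_l=z_l+O^*(\delta^2)\ge-O^*(\delta^2)$. By (19), the second part will follow from

$$\kappa\ge-O^*(\delta^{5/2}|y|^2). \tag{25}$$

We may assume that $\kappa<0$. If $z_0\ge1/2$, then $v^Tz\ge1/4$, and (20) gives (25).

If $z_0<1/2$, then $|y|\ge1$, because $y=Sz+O^*(\delta)$. Also $y\ge-O^*(\delta)$, so $\kappa y_n\le O^*(\delta^3)$. Coordinate $n$ of (21) then gives $(Qy)_n\ge-O^*(\delta)$. Since $Q_{nl}\le-\Omega^*(1)$ for all literals, it follows that $|y|=O^*(|y_n|+\delta)$. Thus $y_n\ge\Omega^*(1)$, and

$$v^Tz\ge\delta z_n-O^*(\delta^2)\ge\Omega^*(\delta).$$

Now (20) gives $\kappa\ge-O^*(\delta^3)$, which implies (25).

*6) If $y\neq0$, then $X$ displays a solution.* Let $y^\star$ be the solution given by (24) and Lemma 1. The inner product of (21) with $y^\star\ge0$ yields $\kappa\,y^{\star T}y\ge\Omega^*(\delta^2|y|)$. Since $y^{\star T}y>0$, we get $\kappa\ge\Omega^*(\delta^2)$.

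If 0 is a small index, then $z_0=O^*(\delta^2)$, so $v^Tz=O^*(\delta)$. Otherwise $\nu_0^+=0$ and $v^T\nu=O^*(\delta^3)$, so the equality in (20) again gives $v^Tz=O^*(\delta)$. In both cases $z_0=O^*(\delta)$ and $|y|\ge1$.

By (22), $X_{ll}=y_l^2/4+O^*(\delta)$. Hence $X$ displays $y^\star$ with margin $\Omega^*(1)$. The orthonormal vectors $a/|a|$ and $w$ span the range of $X$, and their inner products with $e^\circ$ are $O^*(\delta)$. This is the second alternative of the proposition.

*7) If there is a solution, then $X^\circ$ is not a local minimum.* The map $S$ is a bijection from the range of $P$ onto $\mathbb R^n$. Given a solution $y^\star$, let $d$ be the vector in this range with $Sd=y^\star$. Orthogonality to $u$ and $v$ gives $d_0=-\delta+O^*(\delta^2)<0$. Consider

$$X(\tau)=uu^T+(v+\tau d)(v+\tau d)^T.$$

At the zeros $(0,l)$ and $(l,0)$ of $X^\circ$, its derivative at $\tau=0$ is $y^\star_l-\delta^2d_0>0$. So $X(\tau)$ is non-negative and has rank 2 for small $\tau>0$. Finally, (6) gives

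$$D(X(\tau))-D(X^\circ)=\delta^2\tau^2\,y^{\star T}Qy^\star+\tfrac12\tau^4|d|^4,$$

which is negative for small $\tau>0$. The case $y=0$ therefore occurs only when the formula has no solution. ∎

## REFERENCES

[1] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems & Control Letters*, vol. 55, no. 7, pp. 573–577, 2006.

[2] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[3] A. A. Ahmadi, "On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields," in *Proc. of the American Control Conference*, 2012.

[4] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Mathematical Programming*, vol. 195, pp. 783–792, 2022.

[5] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. of the ACM Symposium on Theory of Computing*, 2012.

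[6] R. Badeau, N. Bertin, and E. Vincent, "Stability analysis of multiplicative update algorithms and application to non-negative matrix factorization," Télécom ParisTech, Tech. Rep. 2010D018, Sept. 2010.

[7] C. Févotte and J. Idier, "Algorithms for nonnegative matrix factorization with the β-divergence," *Neural Computation*, vol. 23, no. 9, pp. 2421–2456, 2011.

[8] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[9] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, 2001, pp. 556–562.

[10] C.-J. Lin, "On the convergence of multiplicative update algorithms for nonnegative matrix factorization," *IEEE Trans. Neural Netw.*, vol. 18, no. 6, pp. 1589–1596, 2007.

[11] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming*, vol. 39, pp. 117–129, 1987.

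[12] I. Panageas, S. Skoulakis, A. Varvitsiotis, and X. Wang, "Convergence to second-order stationarity for non-negative matrix factorization: Provably and concurrently," arXiv:2002.11323, 2020.

[13] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. of the ACM Symposium on Theory of Computing*, 1978, pp. 216–226.

[14] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

[15] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, no. 3, pp. 1364–1377, 2009.

[16] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[17] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," arXiv:1609.00951, 2016.
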